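# Confounded Budgeted Causal Bandits without Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a learner that knows a causal graph with hidden confounders, can intervene on any one of $N$ variables at an arm-dependent cost, and has a budget $B$. Assuming identifiable causal effects, Jamshidi, Etesami and Kiyavash bound the cumulative regret by a sum with a term of order $\ln B/\delta_a$ for every suboptimal arm, where $\delta_a$ is the gap of arm $a$. We show that $m$ terms suffice, where $m$ is a threshold determined by the observational distribution and can stay constant as $N$ grows. The same polynomial-time algorithm has regret $O(\sqrt{mB\ln(NB)})$. Both bounds hold for every causal graph, even when no causal effect is identifiable. Lower bounds show that, in the worst case for a given $m$, the first bound is tight up to a universal constant and the second up to a factor $\sqrt{\ln(NB)}$.

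## 1 Introduction

In a multi-armed bandit (MAB) problem with unrelated arms, a learner must pay for exploring every suboptimal arm (Lai and Robbins, 1985). In a causal MAB (Lattimore et al., 2016), the arms are interventions on a single system, so a pull of one arm can be informative about the others.

Jamshidi et al. (2024) study this problem with hidden confounders, non-uniform costs and a budget $B$. Their main result assumes that every intervention has an identifiable effect. For a fixed instance in which observing is suboptimal, their bound on the cumulative regret has the form
$$
8\ln B\sum_{a:\,\delta_a>0}\frac1{\delta_a}\;-\;O(\ln\ln B),\tag{1}
$$
where $\delta_a$ is the gap of arm $a$ in reward per unit cost. The causal structure enters only through the second term. The first term is at least linear in the number of suboptimal arms.

This is because information is shared only through observational samples. Once observing is known to be suboptimal, few such samples are affordable. They also cannot determine the reward of a non-identifiable arm. We instead share information among the interventions that are still candidates for the optimum.

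**Contribution.**

- We replace the sum in (1) by a sum of at most $m$ terms, plus the contribution of observing (Theorem 1). The parameter $m$ is given in Definition 2, and the learner does not know it. We also obtain the gap-free bound $O(\sqrt{mB\ln(NB)})$. For bounded $m$, the dependence on $N$ is logarithmic in every term, and no constant depends on the graph.
- We remove the identifiability assumption. The key step estimates the rewards of any set of arms to accuracy $\epsilon$ with $O(m\ln(NB)/\epsilon^2)$ pulls in total, all made inside that set (Lemma 3).
- We prove lower bounds showing that the dependence on $m$ is optimal in the worst case and that the factor $\ln N$ is needed (Theorem 2).

### 1.1 Related Work

Tran-Thanh et al. (2012) treat budgeted bandits without causal information. Lattimore et al. (2016) introduce the division into frequently and infrequently observed arms, in order to bound simple regret on parallel graphs. Nair et al. (2021), Maiti et al. (2022), Xiong and Chen (2023) and Jamshidi et al. (2024) extend this idea, and our $m$ is a variant of their thresholds. In these works the threshold controls pure exploration, and the savings rely on identification from observational data. Nair et al. and Maiti et al. also prove cumulative regret bounds of the type (1) for narrower classes of graphs. They state constant regret bounds when observing is optimal.

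If the distributions that the arms induce on a mediator are known, cumulative regret can be nearly independent of the number of arms (Lu et al., 2020; Eldowa et al., 2024). We assume no such knowledge. Lee and Bareinboim (2019) share samples between interventions through identification formulas. Elahi et al. (2026) give Bayesian guarantees for graphs without hidden confounders. Wei et al. (2023) allow confounders and give an asymptotic lower bound and an algorithm with logarithmic regret. For general model classes, Graves and Lai (1997) and Wagenmaker and Foster (2023) study the optimal coefficient of the logarithm, which is defined implicitly by an optimization problem. Our bounds are explicit and hold at every budget.

We use several known tools: c-component factorization (Tian and Pearl, 2002), phased elimination (Even-Dar et al., 2006; Auer and Ortner, 2010) and the median of means (Nemirovski and Yudin, 1983). Our estimator has the shape of a doubly robust estimator (Robins et al., 1994; Jiang and Li, 2016). Its analysis uses an orthogonal decomposition that is standard in semiparametric inference (see Bhattacharya et al., 2022).

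## 2 Preliminaries

**Causal structure.** Let $\mathcal G$ be an acyclic directed mixed graph on a set $\mathbf V$ of binary variables. Its *c-components* are the connected components of its bidirected edges. Each variable satisfies an equation $V=f_V(\mathbf{Pa}(V),U_V)$. The hidden vectors $(U_V)_{V\in C}$ of different c-components $C$ are independent.

Fix a topological order. For $V$ in a c-component $C$, let $\mathbf H_V$ be the members of $C\cup\mathbf{Pa}(C)$ that precede $V$.

**Definition 1 (Mechanism and regime).** A *mechanism* for $C$ is a product $K=\prod_{V\in C}K_V(v\mid\mathbf h_V)$ of Markov kernels. A *regime* is a product of one mechanism for each c-component.

A regime is a distribution on $\mathbf V$ under which $K_V$ is the conditional law of $V$ given all its predecessors.

**Causal multi-armed bandits.** The intervenable variables are $X_1,\dots,X_N\in\mathbf V$, and the reward is $Y\in\mathbf V$. The arm set $\mathcal A$ consists of $a_0=do()$ and the $2N$ interventions $a_{i,x}=do(X_i=x)$. A pull of $a$ costs $c_a$ and reveals an independent sample of $\mathbf V$ from the law $P_a$. As in the analysis of Jamshidi et al. (2024), $c_0=1$ and $c_a\ge1$. We write $\mathbb E_a$ for expectation under $P_a$, $\|\cdot\|_a$ for the $L^2(P_a)$ norm, and $\mu_a=\mathbb E_a[Y]$.

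For $a=a_{i,x}$, let $C_a$ be the c-component of $X_i$, and let $k_a=|C_a|$. By independence of the hidden vectors,
$$
P_0(\mathbf v)=\prod_C\Pr\big(f_V(\mathbf{pa}_V,U_V)=v_V\text{ for all }V\in C\big).
$$
By the chain rule, the factor of $C$ is a mechanism, which we call the *natural* mechanism $Q_C$. An intervention changes only one equation. Hence $P_a$ is obtained from $P_0$ by replacing $Q_{C_a}$ with a mechanism $Q_a$ whose kernel for $X_i$ is the point mass at $x$. We do not assume that $P_0$ determines $Q_a$.

**Cumulative regret.** The learner knows only $\mathcal G$, the costs and the budget $B\ge2$. Let $\mathcal R^*(B)$ be the largest expected reward attainable with this budget, and let $a^t$ be the arm pulled in round $t$. Define
$$
R_c(B)=\mathcal R^*(B)-\sum_t\mu_{a^t},\qquad \rho=\max_a\frac{\mu_a}{c_a},\qquad \delta_a=\rho-\frac{\mu_a}{c_a}.
$$
Then $\rho\le1$ and $\rho B-1\le\mathcal R^*(B)\le\rho B$.

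**Frequent arms.** A *cell* of $a=a_{i,x}$ is a realization $\mathbf z$ of $C_a\cup\mathbf{Pa}(C_a)$ in which $X_i=x$. Let $q_a=\min_{\mathbf z}P_0(\mathbf z)$, where the minimum is over the cells of $a$. This is the quantity $q_{i,x}$ of Jamshidi et al. (2024), which goes back to Bhattacharyya et al. (2020). It may be zero.

**Definition 2 (Effective number of arms).** An intervention $a$ is *$\tau$-frequent* if $q_a\ge k_a^3/\tau$. We set
$$
m=\min_{\tau\in\{2,4,8,\dots\}}\Big(\tau\log_2\tau+\#\{\text{interventions that are not $\tau$-frequent}\}\Big).
$$

We always have $2\le m\le2N+2$. A $\tau$-frequent arm has at most $\tau/k_a^3$ cells, and $k_a\le\tau$. Throughout, $\Lambda=2\ln(16NB)$, and $\kappa$ denotes a universal constant that may change from line to line.

## 3 Cumulative Regret in General Graphs

Algorithm 1 first observes the system briefly to find a set $\mathcal F$ of frequent arms. It then eliminates arms in phases. Within a phase it groups the surviving arms by cost, because the mean of an expensive arm is needed less accurately. The procedure Estimate is described in Section 3.1.

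> **Algorithm 1.** Input: $\mathcal G$, $B$ and the costs. Halt as soon as a requested pull is unaffordable.
>
> 1. For $\tau=2,4,8,\dots$:
>    - Pull $a_0$ a further $\lceil3\tau\Lambda\rceil$ times. Let $\hat q_a$ be the smallest empirical frequency of a cell of $a$ in these samples.
>    - Put $\mathcal F=\{a\ne a_0:\hat q_a\ge2k_a^3/\tau\}$.
>    - If at most $\tau\log_2\tau$ interventions lie outside $\mathcal F$, fix $\tau$ and $\mathcal F$ and go to step 2.
> 2. Put $\mathcal A_1=\mathcal A$. For $\ell=1,\dots,\lceil\log_2B\rceil$:
>    - For each non-empty class $\mathcal A'=\{a\in\mathcal A_\ell:2^u\le c_a<2^{u+1}\}$, $u=0,1,\dots$, obtain $(\hat\mu_a)_{a\in\mathcal A'}$ from Estimate$(\mathcal A',2^{u-\ell})$.
>    - Put $\mathcal A_{\ell+1}=\{a\in\mathcal A_\ell:\hat\mu_a/c_a\ge\max_{b\in\mathcal A_\ell}\hat\mu_b/c_b-2^{1-\ell}\}$.
> 3. Pull any surviving arm repeatedly.

### 3.1 Estimation step

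Let $b=a_{i,x}$ be $\tau$-frequent. A *$b$-mechanism* is a mechanism $K$ for $C_b$ whose kernel for $X_i$ is the point mass at $x$. It vanishes off the cells of $b$, and $Q_{C_b}$ is positive on these cells. Define the *ratio* of $K$ to be $L=K/Q_{C_b}$ on the cells and $L=0$ elsewhere.

If a regime $P$ is natural on $C_b$, then $LP$ is the regime with $K$ in place of $Q_{C_b}$. In particular, $L(\mathbf z)P_0(\mathbf z)\le1$. Therefore
$$
0\le L\le\frac1{q_b}\le\frac{\tau}{k_b^3},\qquad \mathbb E_P[L_1L_2\cdots L_j]=1,\tag{2}
$$
where the second statement holds for ratios belonging to distinct c-components on which $P$ is natural.

Let $\mathcal S$ (the *sources*) and $\mathcal T$ (the *targets*) be sets of $\tau$-frequent arms such that no c-component contains arms from both. Assume that $r:=|\mathcal S|\ge16\tau\log_2\tau$. Write $L_b$ for the ratio of $Q_b$, and put
$$
\bar L=\frac1r\sum_{b\in\mathcal S}L_b,\qquad \bar P=\bar LP_0=\frac1r\sum_{b\in\mathcal S}P_b .
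$$
We write $\bar{\mathbb E}$ for expectation under $\bar P$. Our first lemma says that pulling a random source resembles observing.

**Lemma 1.**

1. For $a\in\mathcal T$, we have $\|\bar L-1\|_a^2\le2\tau/r$. This remains true if each $Q_b$ is replaced by an arbitrary $b$-mechanism.
2. If an event $E$ has $P_0(E)\ge1/\tau$, then $\bar P(E)\ge P_0(E)/2$.

For $a\in\mathcal T$, define
$$
g_a=\sum_{V\in C_a}\Big(\bar{\mathbb E}[Y\mid\mathbf H_V,V]-\bar{\mathbb E}[Y\mid\mathbf H_V]\Big),\qquad s_a=\max_{\text{cells }\mathbf z\text{ of }a}|g_a(\mathbf z)|.\tag{3}
$$

**Lemma 2.** For every $a\in\mathcal T$,
$$
\mu_a=\bar{\mathbb E}[Y]+\mathbb E_a\big[g_a+(1-\bar L)(Y-g_a)\big].\tag{4}
$$
Moreover, $\sum_{a\in\mathcal T}s_a^2\le\tau$.

The first term of (4) is common to all targets. The second can be estimated by pulling $a$ itself, so no identification is needed. When $s_a\le1$, the second moment of its integrand is $O(s_a^2+\tau/r)$. If $|\mathcal T|\le2r$, these moments sum to $O(\tau)$, however many targets there are.

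Algorithm 2 implements this idea with estimates of $g_a$ and $\bar L$. An empirical conditional mean or probability based on no samples is set to $1/2$. To estimate an arm *directly* means to average the rewards of $\lceil\Lambda/\epsilon^2\rceil$ new pulls of it.

> **Algorithm 2.** Input: $\mathcal T$, $\mathcal S$ and $\epsilon\in(0,1)$. Put $\eta=\epsilon/150$ and $n=\lceil\tau\Lambda/\eta^2\rceil$.
>
> 1. Pull $n$ independent, uniformly chosen arms of $\mathcal S$. Let $\hat y$ be the average reward. Define $\hat g_a$ and $\hat s_a$ as in (3), using empirical conditional means.
> 2. If $r\ge2\tau/\eta^2$, put $\hat L\equiv1$. Otherwise:
>    - Pull $n$ independent, uniformly chosen arms of $\mathcal T$. For $b\in\mathcal S$, let $\hat Q_{C_b}$ be the product of the empirical kernels of $C_b$ in these samples.
>    - Pull each $b\in\mathcal S$ exactly $\lceil n/r\rceil$ times. Let $\hat Q_b$ be the $b$-mechanism whose kernels for the non-intervened variables are the empirical ones from these pulls.
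>    - Put $\hat L=\frac1r\sum_{b\in\mathcal S}\hat Q_b/\hat Q_{C_b}$, where a term with denominator zero counts as zero.
> 3. For each $a\in\mathcal T$, put $\sigma_a=\hat s_a+2\sqrt{2\tau/r}+36\eta$ and $W_a=\hat g_a+(1-\hat L)(Y-\hat g_a)$.
>    - If $\hat s_a>1$, estimate $a$ directly.
>    - Otherwise, if $\sigma_a\le100\eta$, return $\hat\mu_a=\hat y$.
>    - Otherwise, take $\lceil8\Lambda\rceil$ batches of $\lceil\sigma_a^2/(50\eta)^2\rceil$ new pulls of $a$. Return $\hat y$ plus the median of the batch averages of $W_a$.

The procedure **Estimate**$(\mathcal A',\epsilon)$ works as follows.

- If $\epsilon\ge1$, it returns zeros and makes no pulls.
- Otherwise it estimates the arms of $\mathcal A'\setminus\mathcal F$ directly. It does the same for $\mathcal F'=\mathcal A'\cap\mathcal F$ if $|\mathcal F'|\le48\tau\log_2\tau$.
- If $\mathcal F'$ is larger, it splits $\mathcal F'$ into two parts that share no c-component and each contain at least a third of it. It runs Algorithm 2 twice, with each part serving once as $\mathcal T$ and once as $\mathcal S$.

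The split can be found greedily, since a c-component contains at most $2\tau\le|\mathcal F'|/3$ arms of $\mathcal F'$.

**Lemma 3.** Suppose that all arms in $\mathcal F$ are $\tau$-frequent and at most $\tau\log_2\tau$ interventions lie outside $\mathcal F$. The procedure Estimate$(\mathcal A',\epsilon)$ pulls only arms of $\mathcal A'$. With probability at least $1-16\tau|\mathcal A'|e^{-\Lambda}$, all of the following hold:

1. $|\hat\mu_a-\mu_a|\le\epsilon$ for all $a\in\mathcal A'$.
2. Each arm is pulled at most $\kappa\Lambda/\epsilon^2$ times.
3. The total number of pulls is at most $\kappa\Lambda\tau\log_2\tau/\epsilon^2$.

### 3.2 Regret bound

Let $\mathcal D$ be the set of interventions with positive gap, and let $m'=\min\{m,|\mathcal D|\}$. Sort their gaps as $\delta_{(1)}\le\delta_{(2)}\le\cdots$. Separately, sort their costs as $c_{(1)}\le c_{(2)}\le\cdots$.

**Theorem 1.** For every causal graph, every compatible model and every $B\ge2$, Algorithm 1 satisfies
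$$
\mathbb E[R_c(B)]\le\kappa\ln(NB)\left(m+\frac1{\delta_0}+\min\Bigg\{\sum_{j=1}^{m'}\frac1{c_{(j)}\delta_{(j)}},\ \sum_{a\in\mathcal D}\frac1{c_a\delta_a}\Bigg\}\right),\tag{5}
$$
where $1/\delta_0$ is omitted if $\delta_0=0$. With $\Gamma=1+\sum_{j\le m'}1/c_{(j)}$, it also satisfies
$$
\mathbb E[R_c(B)]\le\kappa\Big(\sqrt{\Gamma B\ln(NB)}+m\ln(NB)\Big).\tag{6}
$$
In particular, $\mathbb E[R_c(B)]\le\kappa\sqrt{mB\ln(NB)}$.

The proofs are in Appendix B. Since $\tau<4N$ and an arm with more than $\tau$ cells cannot enter $\mathcal F$, the running time is polynomial in $|\mathbf V|$ and $B$.

**Remark 1 (Comparison with (1)).** If $B\ge N$ and the optimal arm is unique, then (5) is at most a universal constant times the leading term of (1). It can be smaller by a factor of order $N$. For example, take unit costs, independent fair coins $X_i$ that are all parents of $Y$, and $\mathbb E[Y\mid\mathbf X]=\frac12+\delta(2X_1-1)$. Then $m=2$. The leading term of (1) is of order $N\ln B/\delta$, while (5) is of order $\ln(NB)/\delta$.

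**Remark 2 (Non-identifiable effects).** Consider the graph with edges $X_i\to Z_i\to Y$ and $X_i\leftrightarrow Z_i$ for every $i$. No intervention has an identifiable effect on $Y$, so (1) does not apply. Suppose each pair $(X_i,Z_i)$ is uniform under $P_0$. Then $k_a=2$ and $q_a=1/4$, so $m\le160$. The regret is $O(\sqrt{B\ln(NB)})$ for every reward function and every choice of hidden confounders consistent with these marginals.

**Remark 3 (Simple regret).** Take unit costs and an integer budget. Recommending the arm of a uniformly random round gives expected simple regret $O(\sqrt{m\ln(NB)/B})$, again without identifiability. Appendix D shows that $m=O\big(n(\mathbf q)\ln(2n(\mathbf q))\big)$, where $n(\mathbf q)$ is the simple regret threshold of Jamshidi et al. (2024).

## 4 Lower Bounds

Our lower bounds hold already on the parallel graph, whose only edges are $X_i\to Y$, and for strictly positive distributions.

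Fix $4\le d\le N$, and let every intervention cost $c\ge1$. Let $X_1,\dots,X_d$ be Bernoulli with parameter $p=1/(8dc)$, and let the other $X_i$ be fair coins. Let $E_j$ be the event that $X_j$ is the only one of $X_1,\dots,X_d$ equal to $1$. For $\theta\in[1/2,3/4)^d$, let $\mathbb E[Y\mid\mathbf X]$ equal $\theta_j$ on $E_j$ and $1/(8c)$ outside $\bigcup_jE_j$. Every instance in this family has $m=d+2$.

**Theorem 2.**

1. Suppose that a learner has expected regret $o(B^\alpha)$ for every $\alpha>0$ on every instance of this family. Then, on every such instance,
$$
\liminf_{B\to\infty}\frac{\mathbb E[R_c(B)]}{\ln B}\ge\frac17\sum_{j\le d:\ \delta_{j,1}>0}\frac1{c\,\delta_{j,1}},
$$
where $\delta_{j,1}$ is the gap of $a_{j,1}$.
2. If $B\ge cd$, every learner has $\mathbb E[R_c(B)]\ge\frac1{50}\sqrt{dB/c}-1$ on some instance of this family.
3. If $N\ge16$, $B\ge\ln N$ and all costs are $1$, every learner has $\mathbb E[R_c(B)]\ge\frac18\sqrt{B\ln N}-1$ on some instance with $m=2$.

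The proof is in Appendix C. When $d-1$ of the arms $a_{j,1}$ share a small gap $\delta$, part 1 and (5) both have order $m\ln B/(c\delta)$. When $c\le m$ and $B\ge cm\ln(NB)$, part 2 matches (6) up to a factor of order $\sqrt{\ln(NB)}$.

## 5 Conclusion

The cumulative regret of a budgeted causal bandit is controlled by an effective number of arms that depends only on the graph and the observational distribution. This holds whether or not the causal effects are identifiable.

Our results have three limitations. They are tight in the worst case for a given $m$, but not on every instance. In particular, they do not recover constant regret when observing is optimal. The factors $\log_2\tau$ and $k_a^3$ in Definition 2 may be improvable. Finally, we have not optimized $\kappa$, which is far larger than the constant in (1), so the gain for identifiable models concerns large $N$.

## Appendix A. Technical Preliminaries

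We use Hoeffding's inequality and the following Chernoff bounds for a binomial variable $Z$ with mean $\nu$:
$$
\begin{aligned}
&\Pr(Z\le\nu/2)\le e^{-\nu/8},\\
&\Pr(Z\ge2t)\le e^{-t/3}&&(t\ge\nu),\\
&\Pr(|Z-\nu|\ge t\nu)\le2e^{-t^2\nu/3}&&(0<t\le1).
\end{aligned}\tag{7}
$$

**Lemma 4.** Let $E$ be an event of probability $p$, and let $\theta$ be the conditional mean of a $[0,1]$-valued variable given $E$. Let $\hat\theta$ be its empirical version from $n$ independent samples. With probability at least $1-3e^{-\Lambda}$, we have $p(\hat\theta-\theta)^2\le8\Lambda/n$.

*Proof.* The claim is trivial if $np\le8\Lambda$. Otherwise, by (7), $E$ occurs at least $np/2$ times except with probability $e^{-\Lambda}$. Given any such set of occurrences, Hoeffding's inequality yields $(\hat\theta-\theta)^2\le\Lambda/(np)$ except with probability $2e^{-\Lambda}$. ∎

For the lower bounds we use three standard facts (Lattimore and Szepesvári, 2020, Chapter 14; Garivier et al., 2019). Let $P,P'$ be probability measures, $A$ an event and $Z$ a $[0,1]$-valued variable. Let $\mathrm{kl}$ denote the Bernoulli divergence.

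- Bretagnolle–Huber: $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$.
- Pinsker: $|\mathbb E_PZ-\mathbb E_{P'}Z|\le\sqrt{\mathrm{KL}(P\|P')/2}$.
- Data processing: $\mathrm{kl}(\mathbb E_PZ,\mathbb E_{P'}Z)\le\mathrm{KL}(P\|P')$.

We also use $x\ln(1/y)-\ln2\le\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.

## Appendix B. Proofs of Section 3

For a c-component $C$, let $r_C\le2|C|$ be the number of sources $b$ with $C_b=C$. Note that $P_0$ and every $P_a$ with $a\in\mathcal T$ are natural on all c-components with $r_C>0$.

### Proof of Lemma 1

Let $\phi_C$ be the sum of the ratios of the sources in $C$. By (2), $0\le\phi_C\le2\tau$. Under $P_a$, the variables $\phi_C$ have means $r_C$ and are uncorrelated, again by (2). Hence
$$
\|\bar L-1\|_a^2\le\frac1{r^2}\sum_C\mathbb E_a[\phi_C^2]\le\frac1{r^2}\sum_C2\tau r_C=\frac{2\tau}r .
$$
This argument applies to arbitrary $b$-mechanisms, which proves part 1.

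For part 2, put $\lambda=1/(4\tau)$, so that $\lambda\phi_C\le1/2$. Since $4^{-x}\le1-x$ on $[0,1/2]$, expanding the product and using (2) gives
$$
\mathbb E_0\big[4^{-\lambda r\bar L}\big]\le\mathbb E_0\Big[\prod_C(1-\lambda\phi_C)\Big]=\prod_C(1-\lambda r_C)\le e^{-\lambda r}.
$$
By Jensen's inequality, the left side is at least $P_0(E)\,4^{-\lambda r\,\mathbb E_0[\bar L\mid E]}$. Since $\lambda r\ge4\ln\tau\ge4\ln(1/P_0(E))$, we obtain
$$
\frac{\bar P(E)}{P_0(E)}=\mathbb E_0[\bar L\mid E]\ge\frac3{4\ln4}>\frac12 .\qquad∎
$$

### Proof of Lemma 2

Let $V$ lie in the c-component of a target. Under every $P_b$ with $b\in\mathcal S$, the conditional law of $V$ given all its predecessors is its natural kernel. The same therefore holds under $\bar P$.

**The identity.** List $C_a$ in topological order as $V_1,\dots,V_k$. Put $\Sigma_j^-=\sigma(\mathbf H_{V_j})$ and $\Sigma_j=\sigma(\mathbf H_{V_j},V_j)$, and let $\Sigma_0$ be trivial. Then $\Sigma_{j-1}\subseteq\Sigma_j^-\subseteq\Sigma_j$. Telescoping gives
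$$
\bar{\mathbb E}[Y\mid\Sigma_k]-g_a=\bar{\mathbb E}[Y]+\sum_{j=1}^k\xi_j,\qquad \xi_j:=\bar{\mathbb E}[Y\mid\Sigma_j^-]-\bar{\mathbb E}[Y\mid\Sigma_{j-1}].\tag{8}
$$

On realizations of $(\mathbf H_{V_j},V_j)$ that extend to a cell of $a$, let $L^{(j)}$ be the product of the first $j$ kernels of $Q_a$ divided by the product of the first $j$ kernels of $Q_{C_a}$. Set $L^{(j)}=0$ elsewhere. Then $L^{(j)}$ is $\Sigma_j$-measurable, $L^{(0)}=1$ and $L^{(k)}=L_a$.

Since $V_j$ follows its natural kernel, $\bar{\mathbb E}[L^{(j)}\mid\Sigma_j^-]=L^{(j-1)}$. By the tower property, $\bar{\mathbb E}[L_a\mid\Sigma_j^-]=L^{(j-1)}$, which is $\Sigma_{j-1}$-measurable. The variable $\xi_j$ is $\Sigma_j^-$-measurable and has mean zero given $\Sigma_{j-1}$. Hence
$$
\bar{\mathbb E}[L_a\xi_j]=\bar{\mathbb E}[L^{(j-1)}\xi_j]=0.
$$
Multiplying (8) by $L_a$ and integrating gives $\bar{\mathbb E}[L_a(Y-g_a)]=\bar{\mathbb E}[Y]$. Since $L_a\bar P=L_a\bar LP_0=\bar LP_a$, this says
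$$
\mathbb E_a[\bar L(Y-g_a)]=\bar{\mathbb E}[Y],\tag{9}
$$
which is equivalent to (4).

**The sum of squares.** For $V$ in the c-component of a target, let $d_V$ be the summand in (3). Under $\bar P$, it has mean zero given $\mathbf H_V$. Since the kernel of $V$ depends only on $\mathbf H_V$, it also has mean zero given all predecessors of $V$. So the $d_V$ are pairwise orthogonal. They also satisfy $\bar{\mathbb E}[Yd_V]=\bar{\mathbb E}[d_V^2]$. Bessel's inequality now gives
$$
\sum_V\bar{\mathbb E}[d_V^2]\le\mathrm{Var}_{\bar P}(Y)\le\tfrac14 .
$$
By Lemma 1, each cell of $a$ has $\bar P$-probability at least $k_a^3/(2\tau)$. Therefore
$$
s_a^2\le\frac{2\tau}{k_a^3}\bar{\mathbb E}[g_a^2]=\frac{2\tau}{k_a^3}\sum_{V\in C_a}\bar{\mathbb E}[d_V^2].
$$
A c-component of size $k$ contains at most $2k$ targets, so $\sum_as_a^2\le4\tau\cdot\frac14=\tau$. ∎

### Estimating the mixture ratio

Each source may be pulled too few times for its ratio to be learned well. The next lemma shows that the errors of different c-components are orthogonal, so their average is small. The statement is deterministic and does not require unbiased estimates.

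**Lemma 5.** For each $b\in\mathcal S$, let $\hat Q_b$ be a $b$-mechanism with ratio $\tilde L_b$. Put $e_{b,V}(\mathbf h)=\hat Q_{b,V}(1\mid\mathbf h)-Q_{b,V}(1\mid\mathbf h)$. Suppose that
$$
P_b(\mathbf H_V=\mathbf h)\,e_{b,V}(\mathbf h)^2\le\gamma\quad\text{for all }b\in\mathcal S,\ V\in C_b\text{ and }\mathbf h.
$$
Then $\tilde L=\frac1r\sum_b\tilde L_b$ satisfies $\|\tilde L-\bar L\|_a^2\le4\gamma\tau/r$ for every $a\in\mathcal T$.

*Proof.* Fix $b$. For each non-intervened $V\in C_b$, form the $b$-mechanism that uses the kernels of $Q_b$ before $V$, a fair coin at $V$, and the kernels of $\hat Q_b$ after $V$. Let $L^V$ be its ratio. Replacing the kernels one at a time gives
$$
|\tilde L_b-L_b|\le\sum_V2|e_{b,V}|\,L^V .
$$
The regimes $L^VP_0$ and $P_b$ have the same kernels before $V$. So, for a cell $\mathbf z$ whose restriction to $\mathbf H_V$ is $\mathbf h$,
$$
q_bL^V(\mathbf z)\le P_0(\mathbf z)L^V(\mathbf z)\le\tfrac12P_b(\mathbf H_V=\mathbf h).
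$$
It follows that $(2e_{b,V}L^V)^2\le2\gamma L^V/q_b$ everywhere. By (2), $\mathbb E_a[L^V]=1$. The triangle inequality then gives
$$
\|\tilde L_b-L_b\|_a^2\le\frac{2\gamma k_b^2}{q_b}\le\frac{2\gamma\tau}{k_b}.
$$
Hence the sum of $\tilde L_b-L_b$ over the sources in a c-component $C$ has squared norm at most $r_C^2\cdot2\gamma\tau/|C|\le4\gamma\tau r_C$.

If $b$ and $b'$ lie in different c-components, then (2) gives
$$
\mathbb E_a[(\tilde L_b-L_b)(\tilde L_{b'}-L_{b'})]=1-1-1+1=0.
$$
Summing over the c-components and dividing by $r^2$ finishes the proof. ∎

### Proof of Lemma 3

We may assume $\epsilon<1$. By Hoeffding's inequality, a direct estimate has error more than $\epsilon$ with probability at most $2e^{-2\Lambda}\le e^{-\Lambda}$. Outside Algorithm 2, at most $49\tau\log_2\tau+1$ arms are estimated directly.

It remains to analyze one call of Algorithm 2. In such a call, $|\mathcal T|$ and $r$ are both at least $16\tau\log_2\tau$, and $|\mathcal T|\le2r$. Also $\eta<1/150$.

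A *prefix* of an arm $a$ is an event that fixes $\mathbf H_V$ or $(\mathbf H_V,V)$, for some $V\in C_a$, to values that extend to a cell of $a$. A $\tau$-frequent arm has at most $2k_a\cdot\tau/k_a^3\le2\tau$ prefixes. Each has $P_0$-probability at least $k_a^3/\tau$.

**Step 1.** By Lemma 1, each prefix of a target $a$ has $\bar P$-probability at least $k_a^3/(2\tau)$. By Lemma 4, the empirical mean reward on it has error at most $4\eta/k_a$, except with probability $3e^{-\Lambda}$. Apply Lemma 4 also to the sure event. Since (3) contains $2k_a$ conditional means, outside these failure events we have
$$
|\hat g_a-g_a|\le8\eta\ \text{ on the cells of }a,\qquad|\hat y-\bar{\mathbb E}[Y]|\le2\eta.\tag{10}
$$

**Step 2.** We show that, outside further failure events,
$$
\|\hat L-\bar L\|_a\le18\eta\quad\text{for all }a\in\mathcal T.\tag{11}
$$
If $r\ge2\tau/\eta^2$, this follows from Lemma 1. So assume that $r<2\tau/\eta^2$.

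For each source $b$, at most $\tau$ pairs $(V,\mathbf h)$ have $P_b(\mathbf H_V=\mathbf h)>0$. Applying Lemma 4 to each of them gives the hypothesis of Lemma 5 with $\gamma=8\Lambda r/n$. Hence
$$
\|\tilde L-\bar L\|_a\le\sqrt{32\Lambda\tau/n}\le6\eta .
$$

Next consider the uniform mixture of the targets. Under it, the variables of $C_b$ follow their natural kernels. By Lemma 1 with $\mathcal S$ and $\mathcal T$ exchanged, each prefix of $b$ has probability at least $k_b^3/(2\tau)$ under this mixture. By (7), its empirical frequency has relative error at most $\sqrt6\,\eta/k_b$, except with probability $2e^{-\Lambda}$.

On a cell of $b$, the value of $\hat Q_{C_b}$ is a product of $k_b$ quotients of such frequencies. Using $|\ln(1+x)|\le2|x|$ for $|x|\le1/2$, we get $|\ln(Q_{C_b}/\hat Q_{C_b})|\le4\sqrt6\,\eta$. So $|Q_{C_b}/\hat Q_{C_b}-1|\le11\eta$ on the cells, and $|\hat L-\tilde L|\le11\eta\tilde L$ everywhere. By Lemma 1, $\|\tilde L\|_a^2\le1+2\tau/r\le9/8$. Thus $\|\hat L-\tilde L\|_a\le12\eta$, and (11) follows.

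**Step 3.** Condition on the samples of steps 1 and 2, and assume (10) and (11). Let $a$ be a target with $\hat s_a\le1$. Since $P_a$ is supported on the cells of $a$, we have $|Y-\hat g_a|\le2$ almost surely. By Lemma 1 and (11),
$$
\|W_a\|_a\le\hat s_a+2\big(\sqrt{2\tau/r}+18\eta\big)=\sigma_a .
$$
Writing $W_a=Y-\hat L(Y-\hat g_a)$ and using (9), we find
$$
\mu_a-\bar{\mathbb E}[Y]-\mathbb E_a[W_a]=\mathbb E_a[\bar L(g_a-\hat g_a)]+\mathbb E_a[(\hat L-\bar L)(Y-\hat g_a)].
$$
Since $\bar L\ge0$ and $\mathbb E_a[\bar L]=1$, the right side has absolute value at most $8\eta+36\eta=44\eta$.

If $\sigma_a\le100\eta$, then $|\mathbb E_a[W_a]|\le100\eta$. Otherwise, by Chebyshev's inequality, each batch average is within $100\eta$ of $\mathbb E_a[W_a]$ with probability at least $3/4$. By Hoeffding's inequality, so is their median, except with probability $e^{-\Lambda}$. In both cases,
$$
|\hat\mu_a-\mu_a|\le(2+44+100)\eta\le\epsilon .
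$$

**Number of pulls.** Steps 1 and 2 make at most $4n$ pulls, because $r\le n$ whenever step 2 samples. In the uniform draws, the expected count of each arm is at most $n/(16\tau)\le\Lambda/\eta^2$. By (7), the count exceeds $2\Lambda/\eta^2$ with probability at most $e^{-\Lambda}$. Also $\lceil n/r\rceil\le\Lambda/\eta^2$.

In step 3, $\hat s_a>1$ implies $s_a\ge1/2$. By Lemma 2, at most $4\tau$ targets are estimated directly. A target that is sampled in batches receives at most $\kappa\Lambda\sigma_a^2/\eta^2$ pulls, and it has $\sigma_a\le2$. It also satisfies
$$
100\eta<\sigma_a\le s_a+2\sqrt{2\tau/r}+44\eta .
$$
Hence $\sigma_a\le2s_a+4\sqrt{2\tau/r}$, and so $\sigma_a^2\le8s_a^2+64\tau/r$. By Lemma 2 and $|\mathcal T|\le2r$, these values of $\sigma_a^2$ sum to at most $136\tau$. The call therefore makes at most $\kappa\tau\Lambda/\epsilon^2$ pulls in total, and at most $\kappa\Lambda/\epsilon^2$ of any one arm.

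**Failure probability.** In units of $e^{-\Lambda}$, each target contributes at most $6\tau+2$, each source at most $7\tau+1$, and $\hat y$ contributes $3$. The total is at most $8\tau(|\mathcal T|+r)$. Adding the two calls and the remaining direct estimates gives at most $16\tau|\mathcal A'|$. ∎

### Proof of Theorem 1

We define all events for a run that ignores the budget. The actual run is an initial segment of that run.

**Screening.** Step 1 of Algorithm 1 stops at the latest when $\tau\ge2N$, so $\tau<4N$. Fix a level $\tau$.

- If $q_a<k_a^3/\tau$, apply the second bound in (7) to a least likely cell. This shows that $a\in\mathcal F$ with probability at most $e^{-\Lambda}$.
- If $q_a\ge4k_a^3/\tau$, apply the first bound in (7) to each of the at most $\tau$ cells. This shows that $a\notin\mathcal F$ with probability at most $\tau e^{-\Lambda}$.

Over all arms and levels, these errors have total probability at most $16N^2e^{-\Lambda}$. Assume that none occurs. Then the hypothesis of Lemma 3 holds.

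Let $\tau_*$ attain the minimum in Definition 2. The stopping test succeeds at any level with $\tau\ge4\tau_*$ and $\tau\log_2\tau\ge m$. So the final level satisfies $\tau\le4\tau_*$ or $(\tau/2)\log_2(\tau/2)<m$. In either case, $\tau\log_2\tau\le12m$. In particular, screening uses a budget of at most $\kappa m\Lambda$.

**The good event.** There are at most $B$ phases and at most $3N$ arms. The probability that screening or some call of Estimate fails is therefore at most
$$
(16N^2+B\cdot16\cdot4N\cdot3N)\,e^{-\Lambda}\le1/B .
$$
Since $R_c(B)\le B$, failures add at most $1$ to the expected regret. Assume from now on that none occurs.

In phase $\ell$, every ratio $\mu_a/c_a$ with $a\in\mathcal A_\ell$ is estimated to within $2^{-\ell}$. By induction, an optimal arm always survives, and every $a\in\mathcal A_\ell$ has $\delta_a\le2^{3-\ell}$.

**Accounting.** Let $B_a$ be the budget spent on $a$, where the unused remainder is charged to the arm whose pull was refused. The remainder is less than the cost of that arm. Hence $\sum_aB_a=B$, and the sum of the mean rewards collected is at least $\sum_aB_a\mu_a/c_a-1$. This gives
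$$
R_c(B)\le1+\sum_a\delta_aB_a .
$$
Screening contributes at most $\kappa m\Lambda$ to this sum. The arm used in step 3 has gap at most $4/B$, so that step contributes at most $4$.

**One phase.** Let $\mathcal D_\ell=\{a\in\mathcal D:\delta_a\le2^{3-\ell}\}$, and let $\mathcal D_{\ell,u}$ be its members with cost in $[2^u,2^{u+1})$. By Lemma 3, the arms of $\mathcal D_{\ell,u}$ receive at most $\kappa\Lambda4^{\ell-u}\min\{|\mathcal D_{\ell,u}|,m\}$ pulls in phase $\ell$. Each such pull contributes at most $2^{u+1}2^{3-\ell}$. The arm $a_0$ receives at most $\kappa\Lambda4^\ell$ pulls. So phase $\ell$ contributes at most
$$
\kappa\Lambda2^\ell\Big(\mathbf 1\{0<\delta_0\le2^{3-\ell}\}+J_\ell\Big),\qquad J_\ell:=\sum_u2^{-u}\min\{|\mathcal D_{\ell,u}|,m\}.\tag{12}
$$

Let $\mathcal D'$ consist of the $\min\{m,|\mathcal D_\ell|\}$ cheapest arms of $\mathcal D_\ell$, and put $h=\sum_{a\in\mathcal D'}1/c_a$. We claim that $J_\ell\le6h$. If $|\mathcal D_\ell|\le m$, then $J_\ell\le2h$. Otherwise, let $u_*$ be the class of the most expensive arm in $\mathcal D'$. The classes below $u_*$ lie inside $\mathcal D'$ and contribute at most $2h$. The other classes contribute at most $m2^{1-u_*}\le4h$. This proves the claim, and hence
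$$
J_\ell\le6\min\Bigg\{\sum_{j=1}^{m'}\frac{\mathbf 1\{\delta_{(j)}\le2^{3-\ell}\}}{c_{(j)}},\ \sum_{a\in\mathcal D}\frac{\mathbf 1\{\delta_a\le2^{3-\ell}\}}{c_a}\Bigg\}.\tag{13}
$$

**Summing over the phases.** For $\delta>0$, we have $\sum_\ell2^\ell\,\mathbf 1\{\delta\le2^{3-\ell}\}\le16/\delta$. Together with (12), (13) and $\Lambda\le10\ln(NB)$, this proves (5).

By (12) and (13), phase $\ell$ also contributes at most $\kappa\Lambda\Gamma2^\ell$. So the phases with $2^\ell\le\sqrt{B/(\Gamma\Lambda)}$ contribute at most $\kappa\sqrt{\Gamma B\Lambda}$ in total. The later phases spend at most $B$, on arms with gap at most $8\sqrt{\Gamma\Lambda/B}$. This proves (6).

If $m\ln(NB)\le B$, the last claim of the theorem follows from (6) and $\Gamma\le m+1$. Otherwise it follows from $R_c(B)\le B$. ∎

## Appendix C. Proofs of Section 4

Here $B_a$ is the budget actually spent on $a$, and $B_j$ abbreviates $B_{a_{j,1}}$. Every learner satisfies
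$$
R_c(B)\ge\sum_a\delta_aB_a+\rho\Big(B-\sum_aB_a\Big)-1.\tag{14}
$$

Consider the family of Section 4. For $2\le\tau<1/p$, exactly $d$ interventions are not $\tau$-frequent. For $\tau\ge1/p$, we have $\tau\log_2\tau\ge8d$. Hence $m=d+2$.

Put $w=(1-p)^{d-1}\ge7/8$, $\theta^*=\max_j\theta_j$ and $\Delta_j=\theta^*-\theta_j\le1/4$. For $j\le d$, the arm $a_{j,1}$ produces $E_j$ with probability $w$ and never produces another $E_l$. Its mean reward is $w\theta_j+(1-w)/(8c)\ge7/16$. Every other arm produces $\bigcup_jE_j$ with probability at most $1/(8c)$, so its mean reward is at most $1/(4c)$. Consequently,
$$
\delta_{j,1}=\frac{w\Delta_j}c\ \text{ for }j\le d,\qquad\delta_a\ge\frac3{16c}\ \text{ for all other arms}.
$$
It follows that $c_a\delta_a\ge\sum_jP_a(E_j)\Delta_j$ for every arm $a$. Let $M_j$ count the rounds in which $E_j$ occurs. Then (14) gives
$$
\mathbb E[R_c(B)]\ge\sum_j\Delta_j\,\mathbb E[M_j]-1.\tag{15}
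$$
Suppose that $\theta$ and $\theta'$ differ only in coordinate $j$. By the chain rule, the laws of the interaction satisfy
$$
\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})=\mathbb E_\theta[M_j]\,\mathrm{kl}(\theta_j,\theta_j')\le\tfrac{16}3(\theta_j-\theta'_j)^2\,\mathbb E_\theta[M_j].\tag{16}
$$

**Part 1.** Fix $j$ with $\Delta_j>0$. Obtain $\theta'$ by raising $\theta_j$ to a value in $(\theta^*,3/4)$. The arm $a_{j,1}$ is suboptimal under $\theta$ and uniquely optimal under $\theta'$. By (14) and the assumption on the learner,
$$
\mathbb P_\theta(B_j\ge B/2)+\mathbb P_{\theta'}(B_j<B/2)=o(B^{\alpha-1})\quad\text{for every }\alpha>0 .
$$
By the Bretagnolle–Huber inequality, the divergence in (16) is at least $(1-o(1))\ln B$. Letting $\theta'_j$ decrease to $\theta^*$ gives
$$
\liminf_{B\to\infty}\frac{\mathbb E_\theta[M_j]}{\ln B}\ge\frac3{16\Delta_j^2}.
$$
Substitute this into (15). The claim follows from $1/\Delta_j=w/(c\delta_{j,1})$ and $3w/16\ge1/7$.

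**Part 2.** Take $\theta=(1/2,\dots,1/2)$. A pull of $a$ produces $\bigcup_jE_j$ with probability at most $c_a/c$, so $\sum_j\mathbb E_\theta[M_j]\le B/c$. Hence some $j\le d$ satisfies
$$
\mathbb E_\theta[B_j]+c\,\mathbb E_\theta[M_j]\le2B/d .
$$
Obtain $\theta'$ by raising $\theta_j$ by $\Delta=\frac1{10}\sqrt{cd/B}\le\frac1{10}$. By (16), the divergence is at most $1/8$. Pinsker's inequality and $d\ge4$ give $\mathbb E_{\theta'}[B_j]\le3B/4$. Under $\theta'$, both $\rho$ and the gaps of all arms other than $a_{j,1}$ are at least $7\Delta/(8c)$. By (14),
$$
\mathbb E_{\theta'}[R_c(B)]\ge\frac{7B\Delta}{32c}-1\ge\frac1{50}\sqrt{\frac{dB}c}-1 .
$$

**Part 3.** Let all $X_i$ be fair coins, so that $m=2$. In the null instance, $Y$ is an independent fair coin. Choose $j$ such that $B_j/B$ has mean at most $1/N$ in the null instance.

In the alternative instance, let $\mathbb E[Y\mid\mathbf X]=\frac12+\Delta(2X_j-1)$ with $\Delta=\frac14\sqrt{(\ln N)/B}\le\frac14$. Its divergence from the null instance is at most $4B\Delta^2=\frac14\ln N$. By data processing, the mean $x$ of $B_j/B$ under the alternative satisfies $x\ln N-\ln2\le\frac14\ln N$. Since $N\ge16$, this gives $x\le1/2$. Both $\rho$ and the gaps of all arms other than $a_{j,1}$ are at least $\Delta$. By (14), the expected regret is at least $B\Delta/2-1=\frac18\sqrt{B\ln N}-1$. ∎

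## Appendix D. Discussion of the Earlier Threshold

Jamshidi et al. (2024) define
$$
n(\mathbf q)=\min\Big\{t:\sum_{a\ne a_0}c_a\mathbf 1\{q_a^{k_a}<1/t\}\le t\Big\}.
$$
Write $n=n(\mathbf q)$, which is at least $1$. An arm $a$ has at least $2^{k_a-1}$ cells, so $q_a\le2^{1-k_a}$. Hence
$$
q_a^{k_a}\le2^{-(k_a-1)^2}q_a\le4q_a/k_a^3 .
$$
Let $\tau$ be the power of two in $[4n,8n)$. An intervention that is not $\tau$-frequent has $q_a^{k_a}<4/\tau\le1/n$. Since all costs are at least $1$, there are at most $n$ such interventions. Therefore $m\le n+8n\log_2(8n)$.

Up to a logarithmic factor, the threshold that bounds simple regret under identifiability thus also bounds cumulative regret, on every causal graph.
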